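# Sharp Interior Gradient Growth of Adjoint States in $L^2$-Tracking Control of the 2D Cahn–Hilliard–Oberbeck–Boussinesq System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjoint velocity and adjoint temperature when the two-dimensional Cahn–Hilliard–Oberbeck–Boussinesq system starts from finite-energy data and is steered by distributed controls toward bounded targets in the space-time $L^2$-norm. Both variables are continuous in time with values in $H^s$ for every $s<2$, but their gradients can blow up at the initial time. If the initial velocity has $L^2$-norm at most $R$, then in the interior the gradient of the adjoint temperature is bounded, up to a logarithmic factor, by
$$\exp\Big(\frac{R}{\nu+\kappa}\sqrt{\frac{\log(1/t)}{32\pi}}\Big)\qquad\text{as }t\to0,$$
where $\nu$ is the viscosity and $\kappa$ the thermal conductivity. For initial temperatures in $H^1$, the adjoint velocity obeys the same law with $2\nu$ in place of $\nu+\kappa$. When the three tracking weights are positive, neither constant can be lowered, even for smooth targets and globally optimal controls. In that case, for a Baire-generic choice of finite-energy initial velocity, smooth initial temperature and smooth targets, the optimal control is unique, and on no disc is either adjoint variable bounded in time with values in $W^{1,\infty}$ or $H^2$. Without control constraints, the optimal controls inherit these singularities in the control regions.

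**2020 Mathematics Subject Classification.** 35B65, 35Q35, 49K20, 49N60, 76D55

**Keywords.** Cahn–Hilliard equation, Oberbeck–Boussinesq system, adjoint state, gradient blow-up, sharp constant, generic regularity.

**Table of Contents**

1. Introduction
2. Preliminaries
3. Analysis of the State Equation
4. The Adjoint System
5. Analysis of the Optimal Control Problem

## 1. Introduction

In a diffuse-interface description of a binary fluid, the two phases are distinguished by an order parameter that evolves by the Cahn–Hilliard equation [6]. Latent heat enters as in the phase-field theory of Caginalp [5], and capillary stresses couple the order parameter to the flow [9]. Peralta [15] combined these effects with buoyancy and developed the optimal control theory of the resulting system. Our purpose is to find the limit to which his regularity results for the adjoint states can be pushed when the initial data have only finite energy.

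Let $I=(0,T)$, and let $\Omega\subset\mathbb R^2$ be a bounded domain that is of class $C^2$ or a convex polygon. The order parameter $\phi$, chemical potential $\mu$, velocity $u$ and temperature $\theta$ satisfy
$$
\begin{cases}
\partial_t\phi+u\cdot\nabla\phi=m\Delta\mu,\qquad \mu=-\alpha\Delta\phi+\phi^3-\phi+l_{\rm c}\theta,\\
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla \mathfrak p=\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi+(\alpha_1+\alpha_2\phi+\alpha_3\theta)g+1_{\omega_{\rm f}}y,\\
\operatorname{div}u=0,\\
(\partial_t+u\cdot\nabla)(\theta-l_{\rm h}\phi)-\kappa\Delta\theta=g\cdot u+1_{\omega_{\rm h}}z.
\end{cases}\tag{1.1}
$$
We impose $u=0$ and homogeneous Neumann conditions for $\phi,\mu,\theta$ on $\partial\Omega$, and $(\phi,u,\theta)(0)=(\phi_0,u_0,\theta_0)$. The constants $m,\alpha,\nu,\kappa,\mathcal K,l_{\rm c},l_{\rm h}$ are positive, $\alpha_1,\alpha_2,\alpha_3\in\mathbb R$, and $g\in\mathbb R^2$. The force $y$ and the heat source $z$ act in nonempty open sets $\omega_{\rm f},\omega_{\rm h}\subset\Omega$.

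The admissible set $Q_{\rm ad}\subset Q:=L^2(I\times\omega_{\rm f})^2\times L^2(I\times\omega_{\rm h})$ is given by constant box constraints, whose bounds may be infinite. We consider the problem
$$
\min_{(y,z)\in Q_{\rm ad}}\ \frac12\int_0^T\alpha_{\rm o}\|\phi-\phi_d\|_2^2+\alpha_{\rm f}\|u-u_d\|_2^2+\alpha_{\rm h}\|\theta-\theta_d\|_2^2+\gamma_{\rm f}\|y\|_2^2+\gamma_{\rm h}\|z\|_2^2\,dt,\tag{1.2}
$$
where $\alpha_{\rm o},\alpha_{\rm f},\alpha_{\rm h}\ge0$ and $\gamma_{\rm f},\gamma_{\rm h}>0$. This is the problem of [15] with the remaining weights set to zero. We leave out the terms that track derivatives because they insert rough sources directly into the adjoint system, whereas we are interested in singularities created by the flow.

After a gradient is absorbed into the pressure, the adjoint system reads
$$
\begin{cases}
-(\partial_t+u\cdot\nabla)(\varphi-l_{\rm h}\vartheta)+\alpha\Delta\eta=(3\phi^2-1)\eta+\alpha_2g\cdot v-\mathcal Kv\cdot\nabla(\mu-l_{\rm c}\theta)+\alpha_{\rm o}(\phi-\phi_d),\\
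\eta=m\Delta\varphi+\mathcal Kv\cdot\nabla\phi,\\
-\partial_tv-\nu\Delta v+\nabla\varpi=(\nabla v+\nabla v^\top)u+(\theta-l_{\rm h}\phi)\nabla\vartheta-\varphi\nabla\phi+\vartheta g+\alpha_{\rm f}(u-u_d),\\
\operatorname{div}v=0,\\
-\partial_t\vartheta-\kappa\Delta\vartheta=u\cdot\nabla\vartheta+ml_{\rm c}\Delta\varphi+\alpha_3g\cdot v+\alpha_{\rm h}(\theta-\theta_d),
\end{cases}\tag{1.3}
$$
with the same boundary conditions as the state and $(\varphi,v,\vartheta)(T)=0$.

Optimality systems for unsteady flows go back to Abergel and Temam [1]. For weak solutions of the Navier–Stokes equations, Hinze and Kunisch [10] obtain an adjoint velocity with time derivative in $L^{4/3}(I;\mathbf V^*)$. For (1.1) with finite-energy data and a more general cost, [15, Theorem 5.3] gives the analogous conclusion. Strong adjoint states are obtained in [15, Section 6.1] when $(\phi_0,u_0,\theta_0)\in H^2\times H^1\times H^1$. Later work treats rough sources and measure-valued controls for a viscous variant of the model [16, 17]. For the Boussinesq system, Jork and Simon [11] prove $W^{2,1}_s$-regularity of the adjoint states for correspondingly regular data, which makes their gradients continuous when $s>4$.

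In a different direction, Chemin and Lerner [7] showed that planar flows with $L^2$ data have a log-Lipschitz modulus that is integrable in time. The condition $\nabla u\in L^1(I;L^\infty)$ can fail for such data, already for the heat equation; see the discussion in [19]. This failure does not by itself force a diffusing quantity to lose its gradient bound. We know of no earlier result that exhibits such a loss for adjoint states of finite-energy flows, or that determines its rate.

To describe our results, put
$$
\ell(t):=\log\frac{eT}{t},\qquad \Lambda_D(t):=\exp\Big(\frac RD\sqrt{\frac{\ell(t)}{32\pi}}\Big).
$$
For finite-energy initial data and bounded targets, we prove that $v,\vartheta\in C(\bar I;H^s(\Omega))$ for all $s<2$ (Theorem 4.2). If $\|u_0\|_2\le R$, then on compact subsets of $\Omega$,
$$
|\nabla\vartheta(t)|\le c\,\ell(t)\Lambda_{\nu+\kappa}(t),\qquad |\nabla v(t)|\le c\,\ell(t)^2\Lambda_{2\nu}(t),\tag{1.4}
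$$
where the second estimate assumes $\theta_0\in H^1$ (Theorem 4.5).

The main results are the matching lower bounds. For positive tracking weights and smooth targets, the constants in the exponents of (1.4) cannot be lowered, even along global solutions of (1.2) (Theorem 5.2 and Corollary 5.4). For positive weights, blow-up in every disc is also the generic behavior, and the endpoint $s=2$ fails (Theorem 5.5). These failures are due to convection: for the heat equation alone, with $L^2$ initial data and a smooth target, the adjoint state lies in $C(\bar I;H^2)$. Surface tension and latent heat do not affect the exponents.

The mechanism depends on the direction of time. As $t$ decreases, the adjoint state meets the scales of $u_0$ from the largest to the smallest. Each scale multiplies the gradient produced by the previous ones, which has no time left to diffuse. To quantify this, we continue the gradient from time $t$ to time $0$ by the heat semigroup. The resulting field satisfies a $2\times2$ system of ordinary differential equations at each point, up to controlled errors. The extremal velocities are angular versions of Moser's functions [14], of mode $2$ for $\vartheta$ and mode $4$ for $v$. Accumulating strain from many scales at a hyperbolic point is a known device for the Euler equations [2, 3, 13].

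Section 2 collects notation and known results. Section 3 compares the velocity with a heat flow and constructs the extremal data. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Preliminaries

We write $\|\cdot\|_p$ for spatial $L^p$-norms and set $X=L^2(\Omega)$, $Y=H^1(\Omega)$. Let $A_N=-\Delta$ be the Neumann operator and $Y^s=D((1+A_N)^{s/2})$. Let $\mathbf H$ and $\mathbf V$ be the usual solenoidal subspaces of $L^2(\Omega)^2$ and $H_0^1(\Omega)^2$, and let $A_S$ be the Stokes operator. For our domains, $Y^2\subset H^2(\Omega)$ and $\mathbf V^2:=D(A_S)=\mathbf V\cap H^2(\Omega)^2$. We often use the Gagliardo–Nirenberg inequality
$$
\|\psi\|_p\le c\|\psi\|_2^{2/p}\|\psi\|_{H^1}^{1-2/p},\qquad 2\le p<\infty.\tag{2.1}
$$

The following assumption is in force throughout.

**(A)** *The initial data satisfy $(\phi_0,u_0,\theta_0)\in Y\times\mathbf H\times X$, and the targets $\phi_d,u_d,\theta_d$ are essentially bounded on $I\times\Omega$.*

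We need four results from [15].

**(P1)** For each control in $Q$, system (1.1) has a unique weak solution with
$$\phi\in L^2(I;Y^3)\cap H^1(I;Y^*),\quad \mu\in L^2(I;Y),\quad u\in L^2(I;\mathbf V)\cap H^1(I;\mathbf V^*),\quad\theta\in L^2(I;Y)\cap H^1(I;Y^*).$$
Its norm is bounded on bounded sets of initial data and controls [15, Theorem 3.2]. By interpolation, $\phi\in L^\infty(I;Y)\cap L^4(I;Y^2)$ and $u,\theta\in L^p(I;L^{2p/(p-2)})$ for $2<p<\infty$.

**(P2)** The solution is a weakly sequentially continuous and differentiable function of the initial data and the control, and its derivative solves the linearized system. This is stated for fixed initial data in [15, Lemma 4.8 and Theorem 4.6]. The proofs use Aubin–Lions compactness and the implicit function theorem with the isomorphism of [15, Theorem 4.1], and they apply unchanged when the initial data vary.

**(P3)** The adjoint state is the unique element of $L^2(I;Y\times Y^*\times\mathbf V\times Y)$ that solves (1.3) by transposition, that is, with the derivatives placed on test functions from the space in (P1) having zero initial values [15, Theorem 5.1].

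**(P4)** Problem (1.2) has a global solution. Every local solution satisfies
$$
y=\operatorname{Proj}(-v/\gamma_{\rm f})\ \text{ in }I\times\omega_{\rm f},\qquad z=\operatorname{Proj}(-\vartheta/\gamma_{\rm h})\ \text{ in }I\times\omega_{\rm h},\tag{2.2}
$$
where $\operatorname{Proj}$ is the pointwise projection onto the box [15, Theorems 6.1 and 6.3].

On $\mathbb R^2$ we use the heat semigroup $e^{t\Delta}$, the Leray projection $\mathbb P$ and the unitary Fourier transform. We put $x^\perp=(-x_2,x_1)$. The polar angle of $x$ or $\xi$ is denoted by $\beta$, and $[\,\cdot\,]$ is the Hölder seminorm of exponent $1/8$. If a symbol $\mathsf m$ is smooth away from the origin and homogeneous of integer degree $j\ge-1$, then a dyadic decomposition gives the standard bound
$$
|\mathcal F^{-1}(\mathsf m\,e^{-|\xi|^2})(x)|\le c(1+|x|)^{-2-j}.\tag{2.3}
$$

Let $L^p_*:=L^p(I,dt/t)$, and define
$$
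\mathcal T_0\psi(t):=\int_0^t\Big(\frac st\Big)^{1/2}\Big(1-\frac st\Big)^{-3/4}\psi(s)\frac{ds}s,\qquad
\mathcal T\psi(t):=\int_t^T\Big(\frac ts\Big)^{1/16}\Big(1-\frac ts\Big)^{-13/16}\psi(s)\frac{ds}s.
$$
Both are multiplicative convolutions with integrable kernels, so they are bounded on $L^p_*$ for $1\le p\le\infty$.

We fix a cutoff $\chi\in C_0^\infty(\Omega)$ with support $K$. The constants $c,c_1,c_2,\dots$ may depend on the fixed parameters and on $\chi$. They may also depend on upper bounds for the norms of the control and of the data, in the spaces where these are assumed to lie. They never depend on $t$ or on the parameter $\tau$ introduced below.

## 3. Analysis of the State Equation

In this section and the next, the control is an arbitrary element of $Q$.

### 3.1. Comparison with the heat flow

We measure the velocity by the scale-invariant quantity $\mathsf u(t):=t^{1/4}\|u(t)\|_4$, as in Kato's method [12].

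**Lemma 3.1.** *We have $t^{1/2}(\|u(t)\|_{\mathbf V}+\|\theta(t)\|_Y)+\mathsf u(t)+t^{1/4}\|\theta(t)\|_4\le c$. If $\theta_0\in Y$, then $\|\theta(t)\|_Y\le c$. If $u_0\in\mathbf V$, then $u\in C(\bar I;\mathbf V)$. Moreover,*
$$
u(t)=e^{-\nu tA_S}u_0+r_1(t)+r_2(t),\qquad \|r_1(t)\|_{\mathbf V}\le c,\qquad t^{1/4}\|r_2(t)\|_4\le c\,\mathcal T_0(\mathsf u^2)(t).\tag{3.1}
$$

*Proof.* Up to a gradient, $(\mu-l_{\rm c}\theta)\nabla\phi$ equals $-\alpha\Delta\phi\nabla\phi$. By (2.1) and interpolation,
$$\|\Delta\phi\nabla\phi\|_2\le\|\Delta\phi\|_4\|\nabla\phi\|_4\le c\|\phi\|_Y\|\phi\|_{Y^3}.$$
Thus $u$ solves the Navier–Stokes equations with a force bounded in $L^2(I;\mathbf H)$. Also, $\theta-l_{\rm h}\phi$ solves a convection-diffusion equation with source $\kappa l_{\rm h}\Delta\phi+g\cdot u+1_{\omega_{\rm h}}z$, which is bounded in $L^2(I;X)$.

Let $(Z,A)$ be $(u,A_S)$ or $(\theta-l_{\rm h}\phi,A_N)$, and let $S$ be the corresponding source. Test with $AZ$ and use $\|\nabla Z\|_4^2\le c\|\nabla Z\|_2\|AZ\|_2$ to get
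$$
\frac{d}{dt}\|\nabla Z\|_2^2+c^{-1}\|AZ\|_2^2\le c\|u\|_4^4\|\nabla Z\|_2^2+c\|S\|_2^2.
$$
This is justified by Galerkin approximation of the linear equation with drift $u$, whose weak solution is unique. Gronwall's lemma, with and without the weight $t$, and (2.1) give the assertions preceding (3.1).

Finally, let $r_1$ and $r_2$ be the Duhamel integrals of the force and of $-(u\cdot\nabla)u$. Then (3.1) follows from $\|(u\cdot\nabla)u\|_{\mathbf V^*}\le\|u\|_4^2$ and $\|e^{-\nu tA_S}\|_{\mathcal L(\mathbf V^*,L^4)}\le ct^{-3/4}$. □

Given a divergence-free field $w$ in $L^2(\mathbb R^2)^2$ or $L^4(\mathbb R^2)^2$, set
$$
a(t):=t^{1/4}\|e^{\nu t\Delta}w\|_{L^4(\mathbb R^2)},\qquad b(t):=t^{1/4}\|u(t)-e^{\nu t\Delta}w\|_{L^4(K)}.\tag{3.2}
$$

**Lemma 3.2.** *Let $u_0=\bar u_0+w$, where $\bar u_0\in\mathbf V$ and $w\in\mathbf H$ is extended by zero. Then $\|a\|_{L^2_*\cap L^\infty}+\|b\|_{L^1_*\cap L^\infty}\le c$.*

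*Proof.* We have $D(A_S^{1/4})\subset L^4$ and $\dot H^{1/2}(\mathbb R^2)\subset L^4$. By the spectral theorem, $t^{1/4}\|e^{-\nu tA_S}u_0\|_4$ and $a$ are therefore bounded in $L^2_*\cap L^\infty$. In particular, $b\le\mathsf u+a\le c$.

By (P1), $\mathsf u$ is bounded in $L^4_*$. Hence (3.1) bounds $\mathsf u$ in $L^2_*$, and a second use of (3.1) bounds $t^{1/4}\|r_2\|_4$ in $L^1_*$. The terms $r_1$ and $e^{-\nu tA_S}\bar u_0$ are bounded in $\mathbf V$.

It remains to treat $r_0:=e^{-\nu tA_S}w-e^{\nu t\Delta}w$. This field is divergence-free in $\Omega$, belongs to $C([0,\infty);L^2(\Omega)^2)$, vanishes at $t=0$, and satisfies $\|r_0(t)\|_2\le2\|w\|_2$. Its curl, extended by zero to negative times, solves the heat equation in $\mathbb R\times\Omega$ in the sense of distributions. Interior estimates bound $\Delta r_0=\nabla^\perp\operatorname{curl}r_0$ on compact subsets of $\bar I\times\Omega$. Interior elliptic estimates then give $|r_0|\le c$ on $\bar I\times K$. Since $t^{1/4}\in L^1_*$, the proof is complete. □

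### 3.2. Concentrating initial velocities

Suppose that $0\in\Omega$ and $\chi=1$ near $0$. Fix $k\in\{2,4\}$ and $D,R>0$. For small $\tau>0$, define
$$
\Psi(x):=-\frac{\sin k\beta}{k},\qquad\Psi_s:=e^{s\Delta}\Psi,\qquad w_\tau:=\varepsilon\nabla^\perp(\chi\Psi_{D\tau}),\tag{3.3}
$$
where $\varepsilon=\varepsilon(\tau)>0$ is chosen so that $\|w_\tau\|_2=R$.

**Lemma 3.3.** *As $\tau\to0$, we have $w_\tau\rightharpoonup0$ in $\mathbf H$ and*
$$
\varepsilon=R\big(\tfrac\pi2\ell(\tau)+O(1)\big)^{-1/2}.\tag{3.4}
$$
*Let $u_0=\bar u_0+w_\tau$ with $\bar u_0\in\mathbf V$, and take $w=\varepsilon\nabla^\perp\Psi_{D\tau}$ in (3.2). Then, for small $\tau$,*
$$
a(t)\le c\varepsilon,\qquad b(t)\le c(\varepsilon^2+t^{1/4}),\qquad|e^{\nu t\Delta}w(x)|\le c\varepsilon|x|^{-1}.\tag{3.5}
$$

*Proof.* By [20, Chapter III, Theorem 5], $\widehat\Psi=-i^k\,\mathrm{p.v.}\,|\xi|^{-2}\sin k\beta$. Together with $|\Psi|\le1$ and (2.3), this yields
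$$|\nabla^n\Psi_s(x)|\le c_n(\sqrt s+|x|)^{-n},\qquad n\ge0.$$
Integration in $s$ gives $|\nabla\Psi_s-\nabla\Psi|\le cs|x|^{-3}$. Since $|\nabla\Psi|^2=|x|^{-2}\cos^2k\beta$, we obtain
$$\|\nabla(\chi\Psi_s)\|_2^2=\tfrac\pi2\log(1/s)+O(1).$$
This proves (3.4). The weak convergence follows from $\|w_\tau\|_1\le c\varepsilon$. The first and third bounds in (3.5) follow from the bound on $\nabla\Psi_s$.

The field $\tilde u:=\varepsilon\nabla^\perp(\chi\Psi_{D\tau+\nu t})$ solves the Stokes system with initial value $w_\tau$ and a force that is supported in $\operatorname{supp}\nabla\chi$ and bounded by $c\varepsilon$. Also, $|\tilde u-e^{\nu t\Delta}w|\le c\varepsilon$ in $\Omega$. Hence (3.1) gives
$$
\|u-e^{\nu t\Delta}w-r_2\|_{L^4(\Omega)}\le c,\qquad \mathsf u(t)\le c_1(\varepsilon+t^{1/4})+c_1\sup_{s\le t}\mathsf u(s)^2.
$$
Because $u_0\in\mathbf V$, the function $\mathsf u$ is continuous and vanishes at $0$. A continuity argument shows that $\mathsf u(t)\le2c_1(\varepsilon+t^{1/4})$ as long as $4c_1^2(\varepsilon+t^{1/4})<1$. For the remaining times we use $\mathsf u\le c$. Thus $\mathsf u\le c(\varepsilon+t^{1/4})$ on $I$, and $b\le ct^{1/4}+c(\varepsilon+t^{1/4})^2$. □

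## 4. The Adjoint System

### 4.1. Maximal regularity

The equation for $v$ in (1.3) contains no derivative of $u$ or $\theta$. This form of the adjoint convection term, also used in [21], allows a perturbation argument at the level of finite energy.

**Lemma 4.1.** *Let $A\ge0$ be self-adjoint in a Hilbert space $E$, and let $E'$ be a Banach space with $D(A)\subset E'\subset E$. Let $1<q<p<\infty$ and $1/r=1/q-1/p$. Assume that $\|e^{-tA}\|_{\mathcal L(E,E')}\le ct^{1/p-1}$ on $I$, and that $\mathcal B:I\to\mathcal L(E',E)$ is strongly measurable with $\|\mathcal B(\cdot)\|\in L^p(I)$. For every $S\in L^q(I;E)$, the problem*
$$-Z'+AZ=\mathcal BZ+S,\qquad Z(T)=0,$$
*has a unique solution in $W^{1,q}(I;E)\cap L^q(I;D(A))$. Its norms in this space and in $L^r(I;E')$ are at most $c\|S\|_{L^q(E)}$, uniformly for bounded $\|\mathcal B\|_{L^p}$.*

*Proof.* Put $Z[\psi](t):=\int_t^Te^{-(s-t)A}\psi(s)\,ds$. By de Simon's theorem [18], $\psi\mapsto Z[\psi]$ is an isomorphism from $L^q(I;E)$ onto the functions in the stated space that vanish at $T$. The Hardy–Littlewood–Sobolev inequality gives
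$$\|Z[\psi]\|_{L^r(t,T;E')}\le c\|\psi\|_{L^q(t,T;E)}.$$
For $J=(t,t')$, it follows that
$$\|\mathcal BZ[\psi]\|_{L^q(J;E)}\le c\|\mathcal B\|_{L^p(J)}\|\psi\|_{L^q(t,T;E)}.$$
Divide $I$ into intervals on which $c\|\mathcal B\|_{L^p(J)}\le1/2$. Their number is controlled by $\|\mathcal B\|_{L^p(I)}$. Now solve $\psi=\mathcal BZ[\psi]+S$ on these intervals by contraction, starting from the right. □

**Theorem 4.2.** *Under (A), for every $1<q<\infty$ the adjoint state satisfies*
$$
\varphi\in W^{1,3}(I;Y^*)\cap L^3(I;Y^3)\cap L^q(I;Y^2),\qquad (v,\vartheta)\in W^{1,q}(I;\mathbf H\times X)\cap L^q(I;\mathbf V^2\times Y^2),
$$
*and the mean-free pressure satisfies $\varpi\in L^q(I;Y)$. All these norms are at most $c_q$. In particular, $v,\vartheta\in C(\bar I;H^s(\Omega))$ for every $s<2$.*

*Proof.* Step 1. *The full system.* Use the last equation of (1.3) to eliminate $(\partial_t+u\cdot\nabla)\vartheta$ from the first. The result is
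$$
\begin{aligned}
-\partial_t\varphi+m\alpha A_N^2\varphi={}&\operatorname{div}\big(\varphi u-\mathcal K(\mu-l_{\rm c}\theta)v\big)+\alpha\mathcal KA_N(v\cdot\nabla\phi)+(3\phi^2-1)\eta+\alpha_2g\cdot v\\
&+l_{\rm h}\big(\kappa\Delta\vartheta+ml_{\rm c}\Delta\varphi+\alpha_3g\cdot v+\alpha_{\rm h}(\theta-\theta_d)\big)+\alpha_{\rm o}(\phi-\phi_d).
\end{aligned}
$$
Apply Lemma 4.1 to $Z=(\varphi,v,\vartheta)$ with $p=4$ and
$$
E=Y^*\times\mathbf H\times X,\qquad E'=Y^2\times(\mathbf V\cap W^{1,4})\times W^{1,4},\qquad A=\operatorname{diag}(m\alpha A_N^2,\nu A_S,\kappa A_N).
$$
The semigroup bound $ct^{-3/4}$ follows from the spectral theorem and (2.1). For the perturbation, we have
$$
\|\mu-l_{\rm c}\theta\|_2\le c(1+\|\phi\|_{Y^2}),\qquad\|v\cdot\nabla\phi\|_Y\le c\|\phi\|_{Y^2}\|v\|_{W^{1,4}},
$$
$$
\|(3\phi^2-1)\eta\|_{Y^*}\le c\|\eta\|_2\le c(\|\varphi\|_{Y^2}+\|v\|_\infty).
$$
With Hölder's inequality for the other terms, we obtain
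$$\|\mathcal B(t)\|\le c(1+\|u\|_4+\|\theta\|_4+\|\phi\|_{Y^2})\in L^4(I).$$
The source belongs to $L^\infty(I;E)$. Lemma 4.1 thus applies for every $q<4$, and it gives $\varphi\in L^r(I;Y^2)$ for every $r<\infty$. Integration by parts shows that this solution solves (1.3) by transposition. By (P3), it is the adjoint state.

Step 2. *The equations for $(v,\vartheta)$.* By Step 1, $\Delta\varphi$ and $\varphi\nabla\phi$ belong to $L^q(I;L^2)$ for all $q<\infty$, so we may regard them as sources. Take any $p>4$, $E=\mathbf H\times X$ and $E'=(\mathbf V\cap W^{1,p})\times W^{1,p}$. The semigroup bound follows from (2.1), and
$$\|\mathcal B(t)\|\le c(1+\|u\|_{2p/(p-2)}+\|\theta\|_{2p/(p-2)})\in L^p(I).$$
Lemma 4.1, with uniqueness for the exponent $3$, proves the assertion for $3\le q<p$. The pressure bound follows from the equation. Finally, $W^{1,q}(I;L^2)\cap L^q(I;H^2)$ embeds compactly into $C(\bar I;H^s)$ for $s<2-2/q$. □

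### 4.2. Reduction to an ordinary differential equation

We treat the two variables together, with the following notation.

| Case | $\mathcal E\psi$ | $G$ | $\mathcal D$ | $d$ | $D=\nu+d$ | $k$ |
|---|---|---|---|---|---|---|
| (h) | $\nabla\psi$ | $\mathcal E(\chi\vartheta)$ | $\mathcal E$ | $\kappa$ | $\nu+\kappa$ | $2$ |
| (f) | $\nabla\psi+\nabla\psi^\top-(\operatorname{div}\psi)\mathrm{Id}$ | $\mathcal E(\chi v)$ | $\mathcal E\mathbb P$ | $\nu$ | $2\nu$ | $4$ |

In case (h), $Gu$ means $G\cdot u$. In case (f), $G$ is a symmetric trace-free matrix, which we identify with its first row $(G_1,G_2)\in\mathbb R^2$.

Multiplying (1.3) by $\chi$ leads to
$$
-\partial_tG-d\Delta G=\mathcal D(Gu+f)+\mathcal EF\ \text{ in }I\times\mathbb R^2,\qquad G(T)=0,\qquad\|F\|_{L^3(I;L^{12})}\le c.\tag{4.1}
$$
Indeed, in case (h) we take
$$
f=\alpha_{\rm h}\chi\theta-\vartheta u\cdot\nabla\chi,\qquad F=\chi(ml_{\rm c}\Delta\varphi+\alpha_3g\cdot v-\alpha_{\rm h}\theta_d)-2\kappa\nabla\chi\cdot\nabla\vartheta-\kappa\vartheta\Delta\chi.
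$$
In case (f) we split $\chi v=\mathbb P(\chi v)+\nabla\Delta^{-1}(v\cdot\nabla\chi)$ and obtain
$$
-(\partial_t+\nu\Delta)(\chi v)=\mathbb P(Gu+f)+F,\tag{4.2}
$$
where
$$
\begin{aligned}
f={}&\alpha_{\rm f}\chi u+\chi\theta\nabla\vartheta-(G-\chi\mathcal Ev)u,\\
F={}&\mathbb P\big[\varpi\nabla\chi+\chi(\vartheta g-l_{\rm h}\phi\nabla\vartheta-\varphi\nabla\phi-\alpha_{\rm f}u_d)-2\nu(\nabla\chi\cdot\nabla)v-\nu v\Delta\chi\big]\\
&-\nabla\Delta^{-1}(\partial_t+\nu\Delta)(v\cdot\nabla\chi).
\end{aligned}
$$
Here $|G-\chi\mathcal Ev|\le c|\nabla\chi|$, because $v$ is bounded.

The bound on $F$ follows from Theorem 4.2 and $Y\subset L^{24}$. For $\varphi\nabla\phi$, use $\varphi\in L^{12}(I;L^\infty)$ and $\nabla\phi\in L^4(I;L^{12})$. For the last term, use compact support and the boundedness of $\nabla\Delta^{-1}:L^{12/7}\to L^{12}$.

Define
$$
N(t):=1+\sup_{t\le s\le T}\|G(s)\|_\infty,\qquad h(t):=t^{1/16}[G(t)],\qquad\sigma(t):=t^{1/4}\|f(t)\|_4.
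$$
For $w$ as in (3.2) and a constant vector or matrix $Z$, let
$$
U(t):=e^{dt\Delta}G(t),\qquad M(t,x)Z:=\big(\mathcal De^{Dt\Delta}(Zw)\big)(x).
$$

**Lemma 4.3.** *We have $G\in C((0,T];C_b(\mathbb R^2))$. If $u_0\in\mathbf V$ and $\theta_0\in Y$, then $G\in C(\bar I;C_b(\mathbb R^2))$. Moreover,*
$$
\|G-U\|_\infty\le ch,\qquad h\le c\,\mathcal T\big((a+b)N+\sigma\big)+ct^{1/16},\tag{4.3}
$$
$$
-\partial_tU=MU+\mathcal De^{dt\Delta}f+\mathcal R,\qquad t\|\mathcal R\|_\infty\le c\big(ah+bN+t^{5/12}\|F\|_{12}\big).\tag{4.4}
$$

*Proof.* By (2.3), for $p\in\{4,12\}$,
$$
\|\mathcal De^{ds\Delta}\psi\|_\infty+s^{1/16}[\mathcal De^{ds\Delta}\psi]\le cs^{-1/2-1/p}\|\psi\|_p.\tag{4.5}
$$
The same holds with $\mathcal E$, $\nabla$ or $\nabla\mathbb P$ in place of $\mathcal D$.

Since $\frac12+\frac1{12}+\frac1{16}<\frac23$, a source in $L^3(I;L^{12})$ contributes to Duhamel's formula for (4.1) a term in $C(\bar I;C_b)$ with bounded Hölder seminorm. By Lemma 3.1 and Theorem 4.2, $Gu+f\in L^3(t,T;L^{12})$ for $t>0$. This also holds for $t=0$ if $u_0\in\mathbf V$ and $\theta_0\in Y$. The continuity statements follow.

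As $G$ is supported in $K$, we have $s^{1/4}\|(Gu+f)(s)\|_4\le((a+b)N+\sigma)(s)$. Duhamel's formula and (4.5) with $p=4$ give the second estimate in (4.3). The first is the usual approximation property of the heat kernel.

Differentiating $U$ gives the exact identity
$$
-\partial_tU=\mathcal De^{dt\Delta}(Gu+f)+\mathcal Ee^{dt\Delta}F.
$$
By (4.5), the term $G(u-e^{\nu t\Delta}w)$ contributes at most $cbN/t$, and $F$ contributes at most $ct^{-7/12}\|F\|_{12}$. Let $\mathsf k_t$ be the kernel of $\mathcal De^{dt\Delta}$, so that $|\mathsf k_t(x)|\le c(\sqrt t+|x|)^{-3}$. The remaining part of $\mathcal R(t,x)$ is
$$
\int_{\mathbb R^2}\mathsf k_t(x-x')\big(G(t,x')-U(t,x)\big)e^{\nu t\Delta}w(x')\,dx'.
$$
Here $|G(t,x')-U(t,x)|\le ch(t)(1+|x-x'|/\sqrt t)^{1/8}$. Hölder's inequality bounds the integral by $cah/t$. □

The next lemma is the source of the constant $32\pi$.

**Lemma 4.4.** *(i) If $w\in L^2(\mathbb R^2)^2$, then $Z\cdot M(t,x)Z\le\lambda(Dt)|Z|^2$ for all $Z\in\mathbb R^2$, where $\lambda$ is nonnegative, nonincreasing, the same in both cases, and satisfies*
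$$
\int_0^\infty s\lambda(s)^2\,ds=\frac{\|w\|_2^2}{32\pi}.\tag{4.6}
$$

*(ii) If $w=\varepsilon\nabla^\perp\Psi_{D\tau}$, with $k$ and $D$ as in the table, then*
$$
M(t,0)=\lambda_\tau(t)\operatorname{diag}(1,-1),\qquad\lambda_\tau(t):=\frac{\varepsilon}{8D(t+\tau)},\qquad|M(t,x)|\le c\varepsilon|x|^{-2}.
$$
*In case (f), also $M(t,0)\mathrm{Id}=0$ and $|M(t,x)\mathrm{Id}|\le c\varepsilon|x|^{-2}$.*

*Proof.* Put $n=(\cos\beta,\sin\beta)$ and $n_2=(\cos2\beta,\sin2\beta)$, and write $\widehat w=\widehat w_0\,n^\perp$. Then
$$
M(t,x)=\frac1{2\pi}\int_{\mathbb R^2}i|\xi|\,\widehat w_0(\xi)\,\mathsf S(\beta)\,e^{ix\cdot\xi-Dt|\xi|^2}d\xi,
$$
where $\mathsf SZ=(n^\perp\cdot Z)n$ in case (h) and $\mathsf SZ=-(n_2\cdot Z)n_2^\perp$ in case (f). For the latter formula, note that under our identification $n^\perp\cdot Zn^\perp=-n_2\cdot Z$ and $n\otimes n^\perp+n^\perp\otimes n=n_2^\perp$.

(i) For $Z=(\cos\gamma,\sin\gamma)$ we have $Z\cdot\mathsf SZ=\pm\frac12\sin(k\beta-2\gamma)$. Therefore
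$$\int_{\mathbb R^2}(Z\cdot\mathsf SZ)^2e^{-s|\xi|^2}d\xi=\frac{\pi}{8s}.$$
The Cauchy–Schwarz inequality gives the claim with $\lambda(s):=(32\pi s)^{-1/2}\|\nabla e^{s\Delta/2}w\|_2$. Plancherel's theorem gives (4.6).

(ii) Now $i|\xi|\widehat w_0=\varepsilon\,i^k\sin(k\beta)e^{-D\tau|\xi|^2}$. The decay follows from (2.3) with $j=0$ and scaling. The value at the origin follows from
$$
i^k\int_0^{2\pi}\sin(k\beta)\,\mathsf S(\beta)\,d\beta=\frac\pi2\operatorname{diag}(1,-1),
$$
which holds in both cases. For $Z=\mathrm{Id}$, the factor $\mathsf SZ$ is replaced by $n_2^\perp$, which is orthogonal to $\sin4\beta$. □

### 4.3. The upper bound

**Theorem 4.5.** *Assume (A), and let $\|u_0-\bar u_0\|_2\le R$ for some $\bar u_0\in\mathbf V$. For every compact $K_0\subset\Omega$ and all $t\in I$,*
$$
\|\nabla\vartheta(t)\|_{L^\infty(K_0)}\le c\,\ell(t)\Lambda_{\nu+\kappa}(t),\qquad\|\nabla v(t)\|_{L^\infty(K_0)}\le c\,\ell(t)^3\Lambda_{\nu+\min\{\nu,\kappa\}}(t).
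$$
*If $\theta_0\in Y$, then $\|\nabla v(t)\|_{L^\infty(K_0)}\le c\,\ell(t)^2\Lambda_{2\nu}(t)$.*

*Proof.* Take $w=u_0-\bar u_0$ and $\chi=1$ near $K_0$. For $0<D'\le D$, put $\Gamma(t):=\int_t^T\lambda(D's)\,ds$. By (4.6) and the Cauchy–Schwarz inequality, $e^\Gamma\le\Lambda_{D'}$.

Step 1. *If $\sigma\le c\ell^je^\Gamma$ for some $j\ge0$, then $N\le c\ell^{j+1}e^\Gamma$.* The functions $N$ and $\ell^je^\Gamma$ are nonincreasing, so (4.3) gives
$$h\le cN\mathcal T(a+b)+c\ell^je^\Gamma.$$
By Lemma 3.2, the function $\rho_0:=a\mathcal T(a+b)+b+(a+b)^2$ is bounded in $L^1_*$. From (4.4), (4.5) and Lemma 4.4(i),
$$
-\partial_t|U|\le\lambda(D't)|U|+\frac ct\big(\rho_0N+\ell^je^\Gamma\big)+ct^{-7/12}\|F\|_{12}.
$$
The last term is integrable on $I$, and $U(T)=0$. Hence $\|U(t)\|_\infty\le c\,\Xi(t)$, where
$$
\Xi(t):=e^{\Gamma(t)}\Big(\ell(t)^{j+1}+\int_t^T\rho_0Ne^{-\Gamma}\frac{ds}s\Big).
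$$

To return to $G$, let $\mathsf t$ be the kernel of $\mathcal T$. Young's inequality and the boundedness of $a+b$ give
$$\mathsf t\,(a+b)\le\delta\,\mathsf t^{8/7}+c_\delta(a+b)^2\qquad\text{for every }\delta>0.$$
The kernel $\mathsf t^{8/7}$ is still integrable. For small $\delta$, (4.3) therefore yields $\|G-U\|_\infty\le\frac12N+c\,\Xi$. Since $\Xi$ is nonincreasing and $N$ is finite for $t>0$, we obtain $N\le c\,\Xi$. Gronwall's lemma applied to $Ne^{-\Gamma}$ proves the claim.

Step 2. *The two cases.* In case (h), Lemma 3.1 gives $\sigma\le c$. Thus $N\le c\ell e^\Gamma$ for every $D'\le\nu+\kappa$, which proves the estimate for $\vartheta$. With a larger cutoff, it also holds on $K$.

In case (f), we have
$$\sigma\le c+ct^{1/4}\|\theta\|_4\|\nabla\vartheta\|_{L^\infty(K)}.$$
In general we may therefore take $j=1$ and $D'=\nu+\min\{\nu,\kappa\}$. If $\theta_0\in Y$, then $\sigma\le c+ct^{1/4}\ell\Lambda_{\nu+\kappa}\le c$, and we take $j=0$ and $D'=2\nu$. Finally, (4.2) and (4.5) give
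$$
\|\nabla(\chi v)(t)\|_\infty\le c+c\int_t^T(s-t)^{-3/4}s^{-1/4}(N+\sigma)(s)\,ds\le c\,\ell(t)^{j+2}e^{\Gamma(t)}.\qquad\square
$$

**Remark 4.6.** Since $\mathbf V$ is dense in $\mathbf H$, the radius $R$ can be taken arbitrarily small for a fixed $u_0$. For fixed data and a fixed control, both gradients are thus at most $\exp(o(\sqrt{\ell(t)}))$ on compact subsets of $\Omega$.

## 5. Analysis of the Optimal Control Problem

Perturbing $u_0$ changes the optimal control and may destroy its uniqueness. The following lemma gives the stability that we need. We write $\Sigma=(\phi,u,\theta)$ and $\Sigma_d=(\phi_d,u_d,\theta_d)$.

**Lemma 5.1.** *Consider a sequence of data satisfying (A), with initial values converging weakly in $Y\times\mathbf H\times X$ and targets converging in $L^\infty$. Any corresponding sequence of global solutions is bounded in $Q$ and has a subsequence converging weakly to a global solution of the limit problem. Along this subsequence the optimal values converge, $\Sigma_n\to\Sigma$ in $L^2(I\times\Omega)$, and $(v_n,\vartheta_n)\to(v,\vartheta)$ in $C(\bar I;H^s)$ for all $s<2$.*

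*Proof.* Comparison with a fixed admissible control gives boundedness. By (P2) and Aubin–Lions compactness, the tracking terms converge along every weakly convergent sequence of controls. The control cost is weakly lower semicontinuous and $Q_{\rm ad}$ is weakly closed. Hence weak limits are optimal and the values converge.

By Theorem 4.2, a subsequence of the adjoint states converges weakly in the spaces listed there, and $(v_n,\vartheta_n)$ converges strongly in $C(\bar I;H^s)$. Also, $\phi_n\to\phi$ in $L^2(I;Y^2)$, with a bound in $L^\infty(I;Y)$. Thus the coefficients $u_n$, $\theta_n$, $\phi_n$, $\phi_n^2$, $\nabla\phi_n$ and $\mu_n-l_{\rm c}\theta_n$ converge strongly in $L^2(I\times\Omega)$. We may pass to the limit in the system as written in the proof of Theorem 4.2, and uniqueness identifies the limit. □

### 5.1. The lower bound

**Theorem 5.2.** *Assume (A) with $\theta_0\in Y$. Let $\bar u_0\in\mathbf V$ be an initial velocity for which (1.2) has a unique global solution, with adjoint variables $\bar v,\bar\vartheta$. Let $x_0\in\Omega$ and $R>0$.*

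*(i) Suppose that $\nabla\bar\vartheta(0,x_0)\ne0$. There are $c_0>0$ and, for all small $\tau>0$, divergence-free fields $w_\tau\in C_0^\infty(\Omega)^2$ with $\|w_\tau\|_2=R$, such that every global solution for the initial velocity $\bar u_0+w_\tau$ satisfies*
$$|\nabla\vartheta(\tau,x_0)|\ge c_0\Lambda_{\nu+\kappa}(\tau).$$

*(ii) Suppose that $(\nabla\bar v+\nabla\bar v^\top)(0,x_0)\ne0$. Then the same statement holds with the conclusion*
$$|(\nabla v+\nabla v^\top)(\tau,x_0)|\ge c_0\Lambda_{2\nu}(\tau).$$

The point values are meaningful by Lemma 4.3. Lemma 5.3 below shows that, for positive tracking weights, the hypotheses hold on dense sets of data.

*Proof.* We use case (h) for (i) and case (f) for (ii). Take $\chi=1$ near $x_0$. Choose Cartesian coordinates in which $x_0=0$ and $\bar G(0,0)=(2\delta,0)$ with $\delta>0$. Define $w_\tau$ by (3.3), and take $w=\varepsilon\nabla^\perp\Psi_{D\tau}$ in the definitions of $a$, $b$ and $M$.

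The global solutions of the perturbed problems are bounded in $Q$, so all estimates below are uniform over them. By Theorem 4.5,
$$
N(t)+\|\nabla\vartheta(t)\|_{L^\infty(K)}\le c_2t^{-1/32}.\tag{5.1}
$$

Step 1. *The errors are quadratic in $\varepsilon$.* Let $Z_0=0$ in case (h) and $Z_0=\alpha_{\rm f}\mathrm{Id}$ in case (f). We claim that
$$
f=Z_0e^{\nu t\Delta}w+f_1,\qquad t^{1/4}\|f_1\|_4\le c(\varepsilon^2+t^{1/8}).
$$
For the terms containing $\theta$, this follows from $\|\theta\|_4\le c$ and (5.1). In the terms containing $u$, replacing $u$ by $e^{\nu t\Delta}w$ costs at most $cb$. What remains is bounded pointwise by $c(|\nabla\chi|+|1-\chi|)\varepsilon/|x|$, and is therefore bounded in $L^4(\mathbb R^2)$. The claim follows from (3.5).

In particular, $a+b+\sigma\le c(\varepsilon+t^{1/8})$. Since $\mathcal T(s^{1/8})(t)\le ct^{1/16}$, estimate (4.3) gives
$$
h+\|G-U\|_\infty\le c(\varepsilon+t^{1/16})N.\tag{5.2}
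$$
For $t\ge\tau$ we have $\varepsilon^2/t\le c\varepsilon\lambda_\tau(t)$. Thus (4.4) becomes
$$
-\partial_tU=M(U+Z_0)+\mathcal R_1,\qquad\|\mathcal R_1\|_\infty\le(c_3\varepsilon\lambda_\tau+\varrho)N\quad\text{on }[\tau,T],\tag{5.3}
$$
where $\varrho(t):=ct^{-15/16}+ct^{-7/12}\|F(t)\|_{12}$ satisfies $\int_0^t\varrho\,ds\le ct^{1/16}$.

Let $U_1(t),U_2(t)$ be the components of $U(t,0)$. By Lemma 4.4(ii),
$$
|U_1'+\lambda_\tau U_1|\le(c_3\varepsilon\lambda_\tau+\varrho)N,\qquad|U_2'-\lambda_\tau U_2|\le(c_3\varepsilon\lambda_\tau+\varrho)N.\tag{5.4}
$$
The errors involve the global quantity $N$. We must show that $N$ stays comparable to $U_1$.

Step 2. *The supremum is controlled by the value at the origin.* For $t_0\in I$ to be chosen and $\tau\le t\le t_0$, put
$$
N_0:=c_2t_0^{-1/32}\ge N(t_0),\qquad P(t):=\int_t^{t_0}(c_3\varepsilon\lambda_\tau+\varrho)N\,ds.
$$
The second component is damped as $t$ decreases, so $|U_2(t)|\le N_0+P(t)$.

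Given $x$, let $s$ be the point of $[t,t_0]$ nearest to $|x|^2$. Then $s-t\le|x|^2$. Integrating (5.3) over $(t,s)$ and using the decay of $M$, we obtain
$$
|U(t,x)|\le|U(s,x)|+c\varepsilon N(t)+P(t).
$$
If $s=t_0$, then $|U(s,x)|\le N_0$. Otherwise $|x|^2\le s$, and $|U(s,x)|\le|U(s,0)|+h(s)$. In either case, (5.2) yields
$$
\|G(t)\|_\infty\le N_0+\max_{[t,t_0]}|U_1|+2P(t)+c_4(\varepsilon+t_0^{1/16})N(t),
$$
where $c_4$ does not depend on $t_0$. The right-hand side is nonincreasing in $t$, and $N_0\ge1$. If $c_4(\varepsilon+t_0^{1/16})\le\frac12$, it follows that
$$
N(t)\le4N_0+2\max_{[t,t_0]}|U_1|+4P(t).\tag{5.5}
$$

Step 3. *Choice of the parameters.* Put $C_0:=8N_0/\delta+17$, which is $O(t_0^{-1/32})$. By Lemma 4.3, the unperturbed solution satisfies $\bar U_1(t)\to2\delta$ as $t\to0$. We can therefore fix $t_0$, independently of $\tau$, such that
$$
\bar U_1(t_0)>\delta,\qquad c_4t_0^{1/16}\le\tfrac14,\qquad C_0\int_0^{t_0}\varrho\,ds\le\tfrac12.
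$$
Since $w_\tau\rightharpoonup0$ and the unperturbed solution is unique, Lemma 5.1 shows that $U_1(t_0)\to\bar U_1(t_0)$, uniformly over the global solutions. For all small $\tau$, we thus have
$$
U_1(t_0)\ge\delta,\qquad c_4\varepsilon\le\tfrac14,\qquad c_3C_0\varepsilon\le\tfrac12.
$$

Step 4. *Continuation down to time $\tau$.* At $t_0$ we have $N<C_0U_1$. Suppose that $N\le C_0U_1$ on $[t,t_0]$ for some $t\ge\tau$. Then $U_1>0$ there, and (5.4) implies
$$
U_1(t)\ge\tfrac12U_1(s)\exp\Big((1-c_3C_0\varepsilon)\int_t^s\lambda_\tau\Big),\qquad t\le s\le t_0.\tag{5.6}
$$
Consequently,
$$
\delta\le\max_{[t,t_0]}U_1\le2U_1(t),\qquad\int_t^{t_0}\lambda_\tau U_1\,ds\le4U_1(t),\qquad P(t)\le3U_1(t).
$$
Substitution in (5.5) gives
$$N(t)\le(8N_0/\delta+16)U_1(t)<C_0U_1(t).$$
Both sides are continuous, so $N\le C_0U_1$ on all of $[\tau,t_0]$.

Now take $t=\tau$ and $s=t_0$ in (5.6). By (3.4), the exponent is
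$$
(1-c_3C_0\varepsilon)\frac{\varepsilon}{8D}\log\frac{t_0+\tau}{2\tau}=\frac RD\sqrt{\frac{\ell(\tau)}{32\pi}}+O(1).
$$
Finally, (5.2) gives
$$|G(\tau,0)|\ge\big(1-cC_0(\varepsilon+\tau^{1/16})\big)U_1(\tau)\ge\tfrac12U_1(\tau)$$
for small $\tau$. This proves both assertions. □

### 5.2. Sharpness and generic blow-up

From now on, assume that $\alpha_{\rm o},\alpha_{\rm f},\alpha_{\rm h}>0$, and fix $\phi_0\in Y$. The data $(u_0,\theta_0,\Sigma_d)$ vary in the Fréchet space
$$
\mathcal X:=\mathbf H\times C^\infty(\mathbb R^2)\times C^\infty(\mathbb R^3)^4,
$$
where the smooth functions are restricted to $\Omega$ and $I\times\Omega$. Let $\mathcal X_1$ be the set of data for which (1.2) has exactly one global solution. By a disc we mean an open disc whose closure lies in $\Omega$.

Part (i) of the next lemma follows the classical approach to generic uniqueness through the value function; compare [8].

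**Lemma 5.3.** *(i) The set $\mathcal X_1$ is a $G_\delta$. For each fixed $(u_0,\theta_0)$, its section is dense in the space of targets.*

*(ii) For every disc $B$, the data in $\mathcal X_1$ with $u_0\in\mathbf V$ and $\nabla\vartheta(0)\not\equiv0$ in $B$ are dense in $\mathcal X$. The same holds with $(\nabla v+\nabla v^\top)(0)$ in place of $\nabla\vartheta(0)$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(I\times\Omega)^4$ with weights $\alpha_{\rm o},\alpha_{\rm f},\alpha_{\rm h}$, and let $\mathcal V$ be the optimal value of (1.2). For fixed initial data,
$$\Phi(\Sigma_d):=\mathcal V-\tfrac12\langle\Sigma_d,\Sigma_d\rangle$$
is an infimum of affine functions. It is therefore concave, and $-\Sigma$ is a supergradient for every optimal state $\Sigma$.

(i) Two global solutions with the same $\Sigma$ coincide. Otherwise their midpoint would produce the same state at a smaller cost.

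Choose smooth functions $S_j$ that are dense in $L^2(I\times\Omega)^4$. Let $O_{j,n}$ be the set of data for which $|\langle\Sigma-\Sigma',S_j\rangle|<1/n$ for any two optimal states. Its complement is closed by Lemma 5.1. The concave function $s\mapsto\Phi(\Sigma_d+sS_j)$ is differentiable for all but countably many $s$, and at such points all optimal states have the same product with $S_j$. Thus every section of $O_{j,n}$ is dense. Since $\mathcal X_1=\bigcap_{j,n}O_{j,n}$, Baire's theorem proves (i).

We also record that $\Phi$ is Gâteaux differentiable at data in $\mathcal X_1$. If $\Sigma^s$ is an optimal state for the target $\Sigma_d+sS$, then
$$
-s\langle\Sigma^s,S\rangle\le\Phi(\Sigma_d+sS)-\Phi(\Sigma_d)\le-s\langle\Sigma,S\rangle,
$$
and $\Sigma^s\to\Sigma$ as $s\to0$ by Lemma 5.1.

(ii) Choose a nonzero $\zeta\in C_0^\infty(B)$ with mean zero. Let $(\dot u_0,\dot\theta_0)=(0,\zeta)$ for the first assertion and $(\dot u_0,\dot\theta_0)=(\nabla^\perp\zeta,0)$ for the second. By (P2) and integration by parts against (1.3), the derivative of the cost in this direction, with the control held fixed, is
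$$
\mathfrak d:=(v(0),\dot u_0)_{\mathbf H}+(\vartheta(0),\dot\theta_0)_X.
$$
This vanishes if $\vartheta(0)$ is constant in $B$ in the first case, and if $v(0)$ is a rigid motion in $B$ in the second.

Suppose that the set in question misses a nonempty open convex set $O\subset\mathcal X$. By (i) and Lemma 5.1, every datum in $O$ with $u_0\in\mathbf V$ then has a global solution with $\mathfrak d=0$. Consider a segment of such data in the direction $(\dot u_0,\dot\theta_0,0)$. Along it, the value $\mathcal V(s)$ is continuous and satisfies
$$\mathcal V(s')\le\mathcal V(s)+o(|s'-s|)\qquad\text{as }s'\to s$$
at every $s$. By the monotonicity criterion for Dini derivatives, applied in both directions, $\mathcal V$ is constant on the segment.

We have found two different initial data whose functions $\Phi$ agree on an open set of targets. By (i), this set contains a target at which $\Phi$ is Gâteaux differentiable. The optimal states of both problems give supergradients there, so these states coincide. This is impossible, since they are continuous in time and have different initial values. □

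Theorems 4.5 and 5.2 and Lemma 5.3 now give the following two-sided estimate.

**Corollary 5.4.** *Let $\alpha_{\rm o},\alpha_{\rm f},\alpha_{\rm h}>0$, and let $B$ be a disc. For a dense set of $(\bar u_0,\theta_0,\Sigma_d)\in\mathcal X$, every $R>0$ and all small $t$,*
$$
c^{-1}\Lambda_{\nu+\kappa}(t)\le\sup\|\nabla\vartheta(t)\|_{L^\infty(B)}\le c\,\ell(t)\Lambda_{\nu+\kappa}(t),
$$
*where the supremum is over all $u_0\in\mathbf H$ with $\|u_0-\bar u_0\|_2\le R$ and all corresponding global solutions. Likewise, for a dense set of data,*
$$
c^{-1}\Lambda_{2\nu}(t)\le\sup\|\nabla v(t)\|_{L^\infty(B)}\le c\,\ell(t)^2\Lambda_{2\nu}(t).
$$

Since $\|\bar u_0\|_2$ can be taken arbitrarily small, neither constant in the exponents of (1.4) can be lowered. We make no claim that the powers of $\ell$ are optimal.

Our last theorem shows that Remark 4.6 and the range $s<2$ in Theorem 4.2 are also optimal.

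**Theorem 5.5.** *Let $\alpha_{\rm o},\alpha_{\rm f},\alpha_{\rm h}>0$ and $\phi_0\in Y$. Let $\rho:I\to(0,\infty)$ satisfy $\rho(t)=o(\sqrt{\ell(t)})$ as $t\to0$. For all data in a dense $G_\delta$ subset of $\mathcal X$, problem (1.2) has a unique global solution, and for every disc $B$,*
$$
\limsup_{t\to0}e^{-\rho(t)}\|\nabla\vartheta(t)\|_{L^\infty(B)}=\limsup_{t\to0}e^{-\rho(t)}\|\nabla v(t)\|_{L^\infty(B)}=\infty.\tag{5.7}
$$
*Moreover, neither $\vartheta$ nor $v$ belongs to $L^\infty(I;H^2(B))$.*

*Proof.* By enlarging $\rho$, we may assume that $\rho\ge\ell^{1/4}$.

Step 1. *Blow-up of the gradients.* Let $\mathcal C_{B,n}$ be the set of data having a global solution with
$$\|\nabla\vartheta(t)\|_{L^\infty(B)}\le ne^{\rho(t)}\qquad\text{for all }0<t<T/n.$$
It is closed by Lemma 5.1. Suppose that it has nonempty interior. By Lemma 5.3(ii), the interior contains a datum satisfying the hypotheses of Theorem 5.2(i) at some $x_0\in B$. For a sufficiently small $R$, all the perturbed data in that theorem belong to $\mathcal C_{B,n}$. Hence $c_0\Lambda_{\nu+\kappa}(\tau)\le ne^{\rho(\tau)}$ for small $\tau$, which contradicts the assumption on $\rho$.

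The same argument applies to $v$. Remove from $\mathcal X_1$ these closed nowhere dense sets, for all $n$ and all discs with rational center and radius. What remains is a dense $G_\delta$ on which (5.7) holds.

Step 2. *Failure of the $H^2$ bound.* Let $\psi$ be $\vartheta$ or $v$, and suppose that $\psi\in L^\infty(I;H^2(B))$. Take $\chi\in C_0^\infty(B)$ equal to $1$ on a smaller disc, and put $\tilde G:=\nabla(\chi\psi)$. By weak continuity, $\|\tilde G(t)\|_{H^1}\le c$ for every $t$.

By (4.2) and (4.5), the Hölder estimate in (4.3) also holds for $\tilde G$. Together with Theorem 4.5, it gives $[\tilde G(t)]\le ct^{-1/8}$. As in the Brezis–Gallouët inequality [4], we conclude that
$$
\|\tilde G(t)\|_\infty\le\|e^{t^2\Delta}\tilde G(t)\|_\infty+ct^{1/8}[\tilde G(t)]\le c\sqrt{\ell(t)}.
$$
The first term is estimated by the Cauchy–Schwarz inequality in Fourier space. Since $\rho\ge\ell^{1/4}$, this contradicts (5.7) on the smaller disc. □

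**Remark 5.6.** The projections in (2.2) are Lipschitz. Hence the upper bounds of Theorem 4.5 hold for every locally optimal control on compact subsets of the control regions.

If $Q_{\rm ad}=Q$, then $y=-v/\gamma_{\rm f}$ and $z=-\vartheta/\gamma_{\rm h}$ in those regions. Corollary 5.4 and Theorem 5.5 then apply to the optimal controls themselves, on discs contained in the respective region.

With box constraints, Theorem 5.2 transfers to the controls when $x_0$ lies in the relevant control region and the unperturbed control lies strictly between its bounds at $(0,x_0)$. Indeed, the adjoint variables converge uniformly by Lemma 5.1, so the constraints remain inactive near that point.

## References

[1] F. Abergel and R. Temam. On some control problems in fluid mechanics. *Theor. Comput. Fluid Dyn.*, 1:303–325, 1990.

[2] H. Bahouri and J.-Y. Chemin. Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides. *Arch. Ration. Mech. Anal.*, 127:159–181, 1994.

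[3] J. Bourgain and D. Li. Strong ill-posedness of the incompressible Euler equation in borderline Sobolev spaces. *Invent. Math.*, 201:97–157, 2015.

[4] H. Brezis and T. Gallouët. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.*, 4:677–681, 1980.

[5] G. Caginalp. An analysis of a phase field model of a free boundary. *Arch. Ration. Mech. Anal.*, 92:205–245, 1986.

[6] J. W. Cahn and J. E. Hilliard. Free energy of a nonuniform system. I. Interfacial free energy. *J. Chem. Phys.*, 28:258–267, 1958.

[7] J.-Y. Chemin and N. Lerner. Flot de champs de vecteurs non lipschitziens et équations de Navier–Stokes. *J. Differential Equations*, 121:314–328, 1995.

[8] I. Ekeland and G. Lebourg. Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. *Trans. Amer. Math. Soc.*, 224:193–216, 1976.

[9] M. E. Gurtin, D. Polignone, and J. Viñals. Two-phase binary fluids and immiscible fluids described by an order parameter. *Math. Models Methods Appl. Sci.*, 6:815–831, 1996.

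[10] M. Hinze and K. Kunisch. Second order methods for optimal control of time-dependent fluid flow. *SIAM J. Control Optim.*, 40:925–946, 2001.

[11] N. Jork and J. S. H. Simon. Analysis of unregularized optimal control problems constrained by the Boussinesq system. arXiv:2402.06873, 2024.

[12] T. Kato. Strong $L^p$-solutions of the Navier–Stokes equation in $\mathbb R^m$, with applications to weak solutions. *Math. Z.*, 187:471–480, 1984.

[13] A. Kiselev and V. Šverák. Small scale creation for solutions of the incompressible two-dimensional Euler equation. *Ann. of Math.*, 180:1205–1220, 2014.

[14] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20:1077–1092, 1971.

[15] G. Peralta. Distributed optimal control of the 2D Cahn–Hilliard–Oberbeck–Boussinesq system for nonisothermal viscous two-phase flows. *Appl. Math. Optim.*, 84(Suppl. 2):1219–1279, 2021.

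[16] G. Peralta. Weak and very weak solutions to the viscous Cahn–Hilliard–Oberbeck–Boussinesq phase-field system on two-dimensional bounded domains. *J. Evol. Equ.*, 22, Article 12, 2022.

[17] G. Peralta. Optimal Borel measure-valued controls to the viscous Cahn–Hilliard–Oberbeck–Boussinesq phase-field system on two-dimensional bounded domains. *ESAIM Control Optim. Calc. Var.*, 29, Article 32, 2023.

[18] L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, 34:205–223, 1964.

[19] S. Škondrić and A. Violini. On Lions' density patch problem at a critical level of regularity. arXiv:2604.16017, 2026.

[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, 1970.

[21] Optimal Dirichlet boundary control for 2D stochastic Navier–Stokes flows. Preprint, arXiv:2612.25192, 2026.
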